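# Asymptotically Optimal Selection Among Predictors Trained on the Entire Sample, Using Unlabeled Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities for cross-validation concern predictors built on training subsets, whereas the predictor put to use is built on the entire sample. This article studies selection among $K$ arbitrary full-sample predictors, for squared error loss, bounded outcomes and predictors, and with access to unlabeled covariates. No stability or complexity condition is placed on the candidates. For binary outcomes with class probabilities bounded away from zero and one, we construct a selector with no tuning parameter whose excess risk, divided by that of the full-sample oracle, converges to one in probability along all sample sizes. Two conditions are required. The oracle's excess risk must be of larger order than $\log^2K/n$, and it must grow by at most a bounded factor when the sample size is divided by four. The order $\log^2K/n$ cannot be improved, and the unlabeled covariates cannot be dispensed with. For arbitrary bounded outcomes, we determine the minimax predictive loss averaged over sample sizes $N\le n<2N$. It is of order $r^{3/4}(\log K/N)^{1/4}$ when the expected oracle excess risk is at most $r$ from size $N/2$ to size $2N$ and $\log K/N\lesssim r\le1$.

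**Keywords:** Asymptotic optimality, cross-validation, model selection, oracle inequality, refitting, unlabeled data.

## 1 Introduction

Model selection usually has two stages. An index $\hat k$ is chosen by cross-validation, and the candidate $C_{\hat k}$ is then trained again on all $n$ observations. Dudoit and van der Laan (2003, Section 2.4) set the goal of making the risk of this final predictor as small as that of the best full-sample candidate. Their theorems allow arbitrary candidates, but they bound the risk of predictors built on $n(1-p)$ observations, where $p$ is the validation proportion. Their Corollary 1 moves the benchmark to the full sample under an additional assumption, while the selected predictor remains a training-set fit. The inequalities of van der Vaart et al. (2006) also concern training-set fits.

Results for the final predictor are available for particular families, such as kernel estimators (Stone, 1984) and linear smoothers (Li, 1987). They are also available under stability conditions (Lecué and Mitchell, 2012). Without such conditions, refitting can undo the selection, as Lecué and Mitchell show. More generally, the risk of an unstable predictor may be impossible to estimate from its training sample (Gastpar et al., 2024). Related questions of estimability are studied by Luo and Barber (2024), Feldman et al. (2026), and Talwar (2026). Asymptotic optimality asks for more than consistent risk estimation, since risk differences must be resolved to within a vanishing fraction of an excess risk that itself tends to zero.

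The present article shows that the goal can be reached for arbitrary bounded candidates under squared error loss, provided that unlabeled covariates are available. The main result is a finite sample bound that holds at each sample size (Theorem 1). For noisy binary outcomes, it gives asymptotic optimality whenever the oracle excess risk is of larger order than $\log^2K/n$ and changes by a bounded factor between sizes $n/4$ and $n$ (Corollary 1). This includes every rate $n^{-\gamma}$, $0\le\gamma<1$, with polynomially many candidates, and the selector does not need to know $\gamma$. The threshold $\log^2K/n$ is sharp (Theorem 3). It differs from the threshold $\log K/n$ that suffices for training-set fits. For bounded outcomes with no noise assumption, we obtain guarantees averaged over sample sizes (Theorem 2), with a matching lower bound (Theorem 4).

The selector is not a cross-validation selector. It scores the candidates against a surrogate regression function, which need not be more accurate than they are. The surrogate only has to be right in the directions in which the candidates differ. It learns these directions from slightly corrupted copies of the learning set, which the candidates cannot reliably tell from real data.

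Several ingredients have precedents. Unlabeled data are used for model selection by Schuurmans (1997). Wang (2023) scores candidates against imputed outcomes, with candidates trained independently of the imputation and a remainder that involves its bias. Correcting a surrogate along a query that it answers badly, and charging the correction to a potential, is the idea of Hardt and Rothblum (2010). Least squares over a star-shaped set is used by Audibert (2007). Breiman (1992) and Garg et al. (2021) assess predictors by perturbing the outcomes or adding artificial ones. Other sources are credited where they are used.

The article is organized as follows. Section 2 defines the framework and the selector. Section 3 derives the upper bounds and Section 4 the lower bounds. Section 5 summarizes the findings and the open questions.

## 2 Selection by surrogate validation

### 2.1 Risk and benchmark

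The learning set consists of $n$ independent copies of $(X,Y)\sim P$, with $|Y|\le1$ and empirical distribution $P_n$. Let $\mu$ be the distribution of $X$ and let $\eta(x)=E(Y\mid X=x)$. Norms and inner products are those of $L^2(\mu)$. A *candidate* $C_k$, $1\le k\le K$, is any measurable rule that maps a data set $D$ to a function $C_k(\cdot\mid D)$ with values in $[-1,1]$. It need not be symmetric in the observations. Table 1 lists the risks of interest.

**Table 1:** *Definitions of risk.*

| Name | Symbol | Definition |
|---|---|---|
| Optimal risk | $\theta_{opt}$ | $E(Y-\eta(X))^2$ |
| Conditional risk | $\tilde\theta_n(k)$ | $\int(y-C_k(x\mid P_n))^2\,dP(x,y)$ |
| Excess risk | $\mathcal E_n(k)$ | $\tilde\theta_n(k)-\theta_{opt}=\lVert C_k(\cdot\mid P_n)-\eta\rVert^2$ |
| Oracle excess risk | $\mathcal E_n^*$ | $\min_k\mathcal E_n(k)$ |
| Predictive loss | $PL_n$ | $\mathcal E_n(\hat k)-\mathcal E_n^*$ |

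A selector is *asymptotically optimal* if $\mathcal E_n(\hat k)/\mathcal E_n^*\to1$ in probability. It may train the candidates on other data sets and draw independent unlabeled covariates from $\mu$. We write $\Lambda=1+\log(4K)$. The letter $c$ denotes a positive universal constant whose value may change, and ties are broken by fixed rules.

A simple example shows why refitting is a problem. Let $X$ and $Y$ be independent fair signs, and let the two candidates be the constants $n^{-1/4}(3\pm\prod_{i\le n}X_i)/4$. Then $\mathcal E_n^*=n^{-1/2}/4$ exactly. The choice made by single split cross-validation is independent of $\prod_{i\le n}X_i$. After refitting, the ratio of excess risks therefore equals $4$ with probability one half.

### 2.2 Updating a surrogate

A *surrogate* is a function $g$ with values in $[-1,1]$. Its error is $\Phi(g)=\|g-\eta\|^2$. Given *directions* $v_1,\dots,v_K$ with $|v_k|\le2$, put
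$$\mathcal H=\{\lambda v_k:\ |\lambda|\le1,\ k\le K\},\qquad I(h)=2\langle h,\eta-g\rangle-\|h\|^2=\Phi(g)-\Phi(g+h).$$
The *gain* of $g$ in these directions is $\Delta=\max_{h\in\mathcal H}I(h)$. It satisfies $0\le\Delta\le\Phi(g)\le4$.

Given a validation set with empirical distribution $Q$, let $\hat h$ maximize
$$\hat I(h)=Q\{2h(X)(Y-g(X))-h(X)^2\}$$
over $\mathcal H$. The *update* $g^+$ is $g+\hat h$ truncated to $[-1,1]$. If the validation set is empty, then $g^+=g$.

### 2.3 Eroding the learning set

Fix a *pilot predictor* $f_0$ with values in $[-1,1]$ and a conditional distribution $\nu(\cdot\mid x)$ on $[-1,1]$. A *synthetic observation* consists of a new unlabeled covariate $X'$ and an outcome drawn from $\nu(\cdot\mid X')$. Let $P^\circ$ be its distribution, and put
$$\chi^2=\int(dP^\circ/dP-1)^2\,dP,$$
with $\chi^2=\infty$ if $P^\circ$ is not absolutely continuous with respect to $P$. Let $\eta^\circ$ be the mean function of $\nu$. Applying the Cauchy–Schwarz inequality given $X$ shows that
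$$\|\eta^\circ-\eta\|^2\le\chi^2.\tag{1}$$

An *erosion step* with proportion $p$ marks each observation of a data set independently with probability $p$. The marked observations are removed to form a validation set, and synthetic observations take their places. Starting from $D^0=D$, successive steps produce validation sets $V^1,V^2,\dots$ and data sets $D^1,D^2,\dots$, each $D^l$ of size $n$.

Define the surrogate $G_j(D)$ by traversing the first $j$ steps backward. Start from $f_0$. For $l=j,j-1,\dots,1$, update the current surrogate in the directions $C_k(\cdot\mid D^l)-f_0$, using the validation set $V^l$. In particular, $G_0(D)=f_0$. The *$(p,J)$-surrogate* is $G_j(D)$, where $D$ is the learning set and $j$ is uniform on $\{0,\dots,J-1\}$.

### 2.4 The selector

Take $f_0=\eta^\circ$ and write $v_k=C_k(\cdot\mid P_n)-f_0$. For $i\ge1$, put
$$J_i=4^i,\qquad p_i=2^{-8i}/\Lambda,\qquad b_i=2^{10i}\Lambda^2/n,$$
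and let $g_i$ be the $(p_i,J_i)$-surrogate. Let $Q'$ and $Q''$ be the empirical distributions of two further samples of $n$ unlabeled covariates. The *scale* $i(k)$ of candidate $k$ is the smallest $i\ge1$ with $Q'v_k^2\le b_i$. The selector $\hat k$ minimizes
$$\hat\Gamma(k)=Q''\{(C_k(\cdot\mid P_n)-g_{i(k)})^2-(f_0-g_{i(k)})^2\}=Q''\{v_k^2-2v_k(g_{i(k)}-f_0)\}.\tag{2}$$
This criterion estimates
$$\Gamma(k)=\mathcal E_n(k)-\Phi(f_0)=\|v_k\|^2-2\langle v_k,\eta-f_0\rangle .$$
Because $Q'v_k^2\le4$, the procedure needs $O(n^{1/5})$ fits of each candidate. It uses fewer than $3n$ unlabeled covariates on average.

## 3 Results for model selection

The upper bounds rest on two lemmas. The first is a form of Bernstein's inequality. The second shows that an update removes a fixed fraction of the gain, and that a small gain makes the surrogate accurate in the given directions.

**Lemma 1.** *Let $Q$ be the empirical distribution of $m$ independent draws from $P'$. Let $w_1,\dots,w_{2K}$ be fixed functions with $|w_j|\le4$ and $P'w_j^2\le4\sigma_j^2$, where $\sigma_j\ge0$. Let $s$ be the smallest nonnegative number such that $|(Q-P')w_j|\le\sigma_j\sqrt s+s$ for all $j$. Then $Es\le8\Lambda/m$.*

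**Proof.** For $x>0$, the number $\epsilon=\sigma_j\sqrt x+x$ satisfies $\epsilon^2\ge x(\sigma_j^2+\epsilon)$. By Bernstein's inequality,
$$Pr(|(Q-P')w_j|>\epsilon)\le2\exp\Big(-\frac{m\epsilon^2}{8\sigma_j^2+16\epsilon/3}\Big)\le2e^{-mx/8}.$$
Hence $Pr(s>x)\le\min(1,4Ke^{-mx/8})$, and integration gives the result. □

**Lemma 2.** *Fix a surrogate $g$ and directions $v_k$, with gain $\Delta$.*

*(a) For every $k$, $\ 2|\langle v_k,\eta-g\rangle|\le2\|v_k\|\sqrt\Delta+\Delta$.*

*(b) Suppose the validation set consists of $m\ge1$ independent draws from a distribution with marginal $\mu$, outcomes in $[-1,1]$, and regression function $\eta'$. Then*
$$\Phi(g^+)\le\Phi(g)-\tfrac38\Delta+19s,\tag{3}$$
*for a random variable $s\ge0$ with $Es\le16\Lambda/m+2\|\eta'-\eta\|^2$.*

**Proof.** For $0<\lambda\le1$, the definition of $\Delta$ gives $2|\langle v_k,\eta-g\rangle|\le\lambda\|v_k\|^2+\Delta/\lambda$. Minimizing over $\lambda$ proves (a).

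For (b), apply Lemma 1 to the functions $v_k(x)(y-g(x))$ and $v_k^2$, with $\sigma=\|v_k\|$. Call the resulting variable $s_0$, and put $s=(\sqrt{s_0}+\|\eta'-\eta\|)^2$. This variable has the stated expectation bound. For every $h\in\mathcal H$, both $|Q\{h(Y-g)\}-\langle h,\eta-g\rangle|$ and $|Qh^2-\|h\|^2|$ are at most $\|h\|\sqrt s+s$. Therefore
$$|\hat I(h)-I(h)|\le\tfrac14\|h\|^2+12s,\qquad Qh^2\ge\tfrac12\|h\|^2-\tfrac32s.$$

Let $h^*$ maximize $I$. Shrinking $h^*$ toward zero cannot increase $I$, so $\Delta=I(h^*)\ge\|h^*\|^2$. For the same reason $\hat I(\hat h)\ge Q\hat h^2$. It follows that
$$\hat I(\hat h)\ge\hat I(h^*)\ge\tfrac34\Delta-12s,\qquad\|\hat h\|^2\le2\hat I(\hat h)+3s.$$
Consequently,
$$I(\hat h)\ge\hat I(\hat h)-\tfrac14\|\hat h\|^2-12s\ge\tfrac12\hat I(\hat h)-13s\ge\tfrac38\Delta-19s.$$
Truncation does not increase the distance to $\eta$, which proves (3). □

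### 3.1 A given sample size

The next proposition is the central step. It bounds the gain of the surrogate in the directions of the actual full-sample fits, although no outcomes are available to validate those fits.

**Proposition 1.** *Let $f_0$ and $\nu$ be nonrandom, with $\Phi(f_0)\le r$ and $\chi^2\le\rho$. Suppose $t=Jp\le1/2$, and put $\sigma=\Lambda/(np)+t^2\rho$. Let $g$ be the $(p,J)$-surrogate, and let $\Delta$ be its gain in the directions $C_k(\cdot\mid P_n)-f_0$. Then*
$$E\,\Phi(g)\le r+cJ\sigma,\qquad E\sqrt\Delta\le c\,e^{nt^2\rho}\,(r/J+\sigma)^{1/2}.\tag{4}$$

**Proof.** Write $P^{(u)}=(1-u)P+uP^\circ$. The data set $D^l$ is an independent sample of size $n$ from $P^{(t_l)}$, where $t_l=1-(1-p)^l$. For $l\le J$ we have $t_l\le t$.

Condition on the marks of step $l$, on $D^l$, and on the randomness of all later steps. Then $V^l$ is an independent sample from $P^{(t_{l-1})}$. The directions and the surrogate to which $V^l$ is applied are fixed under this conditioning. By (1), the regression function of $P^{(t_{l-1})}$ is within distance $t\sqrt\rho$ of $\eta$. Moreover, $|V^l|$ is binomial, so $E\{1/\max(|V^l|,1)\}\le2/(np)$. If $V^l$ is empty, (3) holds with $s=1$. Thus each update satisfies (3) with a variable $s_l$ such that $Es_l\le c\sigma$. Summing over at most $J$ updates gives the first bound in (4).

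For the second bound, consider an erosion with $J$ steps. Let $g^J=f_0$, and let $g^{l-1}$ be the update of $g^l$ based on $(D^l,V^l)$. Let $\Delta^l$ be the gain of $g^l$ in the directions $C_k(\cdot\mid D^l)-f_0$. Summing (3) gives
$$\frac1J\sum_{l=1}^JE\Delta^l\le c\,(r/J+\sigma).\tag{5}$$
The surrogate $g^l$ is computed by eroding $D^l$ a further $J-l$ times. In other words, $g^l=G_{J-l}(D^l)$.

For a data set $D$, let $\psi_j(D)$ be the expected square root of the gain of $G_j(D)$ in the directions $C_k(\cdot\mid D)-f_0$. Here the expectation is over the erosion only, and gains always refer to the true $\eta$. By Jensen's inequality, $E\psi_{J-l}(D^l)^2\le E\Delta^l$.

For $u\le1/2$, the inequality $P^{(u)}\ge(1-u)P$ gives
$$\int\Big(\frac{dP}{dP^{(u)}}\Big)^2dP^{(u)}\le1+\frac{u^2\chi^2}{1-u}\le1+2u^2\rho.$$
The second moment of the likelihood ratio of $D^0$ to $D^l$ is therefore at most $e^{2nt^2\rho}$. The Cauchy–Schwarz inequality yields
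$$E\psi_{J-l}(D^0)\le e^{nt^2\rho}(E\Delta^l)^{1/2}.$$
Averaging over $l=1,\dots,J$ and using (5) completes the proof. □

**Theorem 1.** *Let $\nu$ be nonrandom, let $f_0$ be its mean function, and let $\hat k$ be the selector of Section 2.4. For every $n$, every $P$ with $|Y|\le1$, all candidates with values in $[-1,1]$, and every finite $r\ge\max(\chi^2,\Lambda^2/n)$,*
$$E\min\Big\{1,\ \max_k\frac{|\hat\Gamma(k)-\Gamma(k)|}{\mathcal E_n(k)+r}\Big\}\le c\Big(\frac{\Lambda^2}{nr}\Big)^{1/12}.\tag{6}$$
*Consequently,*
$$E\,\frac{\mathcal E_n(\hat k)-\mathcal E_n^*}{\mathcal E_n(\hat k)+r}\le c\Big(\frac{\Lambda^2}{nr}\Big)^{1/12}.\tag{7}$$
*The selector does not depend on $r$.*

**Proof.** Put $\omega=nr/\Lambda^2\ge1$ and $W_k=\|v_k\|^2+r$. By (1), $\Phi(f_0)\le r$, so $W_k\le3(\mathcal E_n(k)+r)$. It suffices to prove (6) with $W_k$ in the denominator.

Let $\Delta_i$ be the gain of $g_i$ in the directions $v_k$. At scale $i$, the erosion has $t=2^{-6i}/\Lambda$. Hence
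$$\frac{\Lambda}{np_i}=\frac{b_i}{J_i},\qquad t^2\le\frac1{J_i},\qquad nt^2r=2^{-12i}\omega.$$
Proposition 1, with $\rho=r$, gives
$$E\Phi(g_i)\le c(r+b_i)\ \text{ for all }i,\qquad E\sqrt{\Delta_i}\le c\,2^{-i}\sqrt{r+b_i}\ \text{ if }2^{12i}\ge\omega.\tag{8}$$

*Sampling errors.* Apply Lemma 1 conditionally to $Q'$ and the functions $v_k^2$. Apply it next to $Q''$ and the functions $v_k^2$ and $v_k(g_{i(k)}-f_0)$. In both cases take $\sigma=\|v_k\|$, and call the resulting variables $s'$ and $s''$. By Markov's inequality, the event
$$\Omega=\{\max(s',s'')\le r\omega^{-1/4}\}$$
has probability at least $1-16\omega^{-3/4}$.

On $\Omega$, equation (2) gives
$$|\hat\Gamma(k)-\Gamma(k)|\le6\omega^{-1/8}W_k+2e_k,\qquad e_k=|\langle v_k,\eta-g_{i(k)}\rangle|.\tag{9}$$
Also on $\Omega$, with $i=i(k)$,
$$\|v_k\|\le\sqrt{b_i}+2\omega^{-1/8}\sqrt r,\qquad r+b_i\le cW_k.\tag{10}$$
The first inequality follows from $\|v_k\|\le(Q'v_k^2)^{1/2}+2\sqrt{s'}$. For the second, note that $b_1\le2^{10}r$. If $i\ge2$, then $2^{-10}b_i<Q'v_k^2\le(\|v_k\|+\sqrt{s'})^2\le2W_k$.

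*Small scales.* Suppose that $i=i(k)$ satisfies $2^{12i}<\omega$. Then $b_i/r=2^{10i}/\omega\le1$. On $\Omega$, the Cauchy–Schwarz inequality and (10) give
$$\frac{e_k}{W_k}\le\big(2^{5i}\omega^{-1/2}+2\omega^{-1/8}\big)\sqrt{\Phi(g_i)/r}.$$
By (8), the expectation of the right side, summed over all such $i$, is at most
$$c(\omega^{-1/12}+\omega^{-1/8}\log\omega)\le c\omega^{-1/12}.$$

*Large scales.* Suppose that $i=i(k)$ satisfies $2^{12i}\ge\omega$, and put $x_i=\{\Delta_i/(r+b_i)\}^{1/2}$. On $\Omega$, Lemma 2(a) and (10) give $e_k/W_k\le c(x_i+x_i^2)$. Thus $\min(1,e_k/W_k)\le cx_i$. By (8), the sum of $Ex_i$ over all such $i$ is at most $c\omega^{-1/12}$.

In both cases the bound depends on $k$ only through its scale. Combining the two sums with (9) proves (6).

Finally, let $\Xi$ denote the maximum in (6). Since $\hat k$ minimizes $\hat\Gamma$, we have $PL_n\le2\Xi\,(\mathcal E_n(\hat k)+r)$. The ratio in (7) is also at most one, so (7) follows. □

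The pilot can be obtained from the learning set without withholding any observation from the final fits. Put $n_1=\lfloor n/4\rfloor$. Train the candidates on the first $n_1$ observations, and let $f_0$ be the fit with the smallest squared error on the next $n_1$. We use Theorem 2 of Dudoit and van der Laan (2003), for a single split and $\delta=1$, conditionally on the training set. For bounded outcomes and predictors it states that
$$E\{\Phi(f_0)\mid P_{n_1}\}\le3\mathcal E_{n_1}^*+c\Lambda/n_1.\tag{11}$$
Now *freeze* the first $2n_1$ observations. That is, erode only the remaining $n'=n-2n_1$ observations, include the frozen ones in every data set given to a candidate, and replace $n$ by $n'$ in Section 2.4.

**Corollary 1.** *Let $Y\in\{-1,1\}$ and $|\eta|\le1-\delta$, for a fixed $\delta>0$. The distribution and the candidates may otherwise depend on $n$. Let $\nu(\cdot\mid x)$ be the distribution on $\{-1,1\}$ with mean $f_0(x)$. If*
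$$\text{(A)}\quad\frac{\mathcal E^*_{\lfloor n/4\rfloor}}{\mathcal E_n^*}=O_P(1)\qquad\text{and}\qquad\text{(B)}\quad\frac{\Lambda^2}{n\,\mathcal E_n^*}\xrightarrow{P}0,$$
*then*
$$\frac{\tilde\theta_n(\hat k)-\theta_{opt}}{\min_k\tilde\theta_n(k)-\theta_{opt}}\xrightarrow{P}1.$$

**Proof.** For binary outcomes,
$$\chi^2=\int\frac{(f_0-\eta)^2}{1-\eta^2}\,d\mu\le\frac{\Phi(f_0)}\delta.$$
By (11), (A) and (B), this is $O_P(\mathcal E_n^*)$. By (B), there is a deterministic sequence $\omega_n\to\infty$, with $\omega_n\ge1$, such that $\omega_n\Lambda^2/n'=o_P(\mathcal E_n^*)$. Apply Theorem 1 conditionally on the frozen observations, with $r=\max(\chi^2,\omega_n\Lambda^2/n')$. It gives $PL_n=o_P(\mathcal E_n(\hat k)+r)$. Since $r=O_P(\mathcal E_n^*)$, the result follows. □

Condition (A) involves only the order of magnitude of the best risk. It does not relate the fits of any one candidate on different data sets. For example, both conditions hold if $K$ is polynomial in $n$ and $n^\gamma\mathcal E_n^*$ is bounded above and away from zero in probability, for some $0\le\gamma<1$.

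For continuous outcomes, a fixed $\nu$ can be used at the price of a stronger rate condition. The uniform distribution qualifies below whenever the conditional density of $Y$ is bounded away from zero on $[-1,1]$.

**Corollary 2.** *Suppose that a known $\nu$ has $\chi^2=O(1)$. Take $f_0$ from (11) and freeze the first $2n_1$ observations. Let $g$ be the $(p,J)$-surrogate with $J=J_n\to\infty$ and $p=1/(J_n\sqrt n)$. Let $\hat k$ minimize (2) with $g$ in place of $g_{i(k)}$. If (A) holds and $J_n\Lambda/(\sqrt n\,\mathcal E_n^*)\to0$ in probability, then $\hat k$ is asymptotically optimal.*

**Proof.** By (11), $\Phi(f_0)=O_P(\mathcal E_n^*)$. Here $t=n^{-1/2}$, so Proposition 1, applied conditionally, gives
$$\Delta=O_P\big(\Phi(f_0)/J_n+J_n\Lambda/\sqrt n\big)=o_P(\mathcal E_n^*).$$
Lemmas 1 and 2(a) give $|\hat\Gamma(k)-\Gamma(k)|\le c(\|v_k\|\sqrt\Theta+\Theta)$ for all $k$, where $\Theta=\Delta+s''=o_P(\mathcal E_n^*)$. Since $\|v_k\|^2\le2\mathcal E_n(k)+2\Phi(f_0)$, it follows that $\max_k|\hat\Gamma(k)-\Gamma(k)|/\mathcal E_n(k)\to0$ in probability. This implies the claim. □

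### 3.2 Arbitrary bounded outcomes

Without a noise condition, synthetic observations may be recognizable. Earlier sample sizes can then replace erosion, and the guarantee becomes an average over $n$. We interleave $m$ sequences of updates, as Weinberger and Ordentlich (2002) do for delayed prediction.

Fix integers $n_0,m,J$ and a pilot $f_0$ computed from the first $n_0$ observations. Put $g_n=f_0$ for $n_0\le n<n_0+m$. Let $g_{n+m}$ be the update of $g_n$ in the directions $v_k=C_k(\cdot\mid P_n)-g_n$, based on observations $n+1,\dots,n+m$. Thus $g_n$ depends only on the first $n$ observations. At sample size $n$, let $\hat k$ minimize $Q'v_k^2$, where $Q'$ is based on $m$ unlabeled covariates.

**Theorem 2.** *Let $|Y|\le1$, and put $\varrho_n=\sqrt{\mathcal E_n(\hat k)}-\sqrt{\mathcal E_n^*}$. Write $\operatorname{ave}$ for the average over $n_0\le n<n_0+Jm$. For every $P$ and every $\zeta>0$,*
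$$\operatorname{ave}E\varrho_n^2\le c\Big(\frac{E\Phi(f_0)}J+\frac\Lambda m\Big),\qquad\operatorname{ave}E\frac{\varrho_n^2}{\mathcal E_n(\hat k)+\zeta}\le c\Big(\frac{\log(1+4/\zeta)}J+\frac\Lambda{m\zeta}\Big).\tag{12}$$
*In particular, suppose that $\Lambda/N\le r\le1$ and that $E\mathcal E_n^*\le r$ for $N/2\le n<2N$. With parameters chosen from $(N,K,r)$,*
$$\frac1N\sum_{n=N}^{2N-1}E\,PL_n\le c\,r^{3/4}(\Lambda/N)^{1/4}.\tag{13}$$

**Proof.** Write $\Phi_n=\Phi(g_n)$, and let $\Delta_n$ be the gain of $g_n$. Let $s_n'$ be the variable of Lemma 1 for $Q'$, and put $\Theta=\Delta_n+s_n'$. Since $v_k\in\mathcal H$, we have $\Phi_n\le\mathcal E_n(k)+\Delta_n$ for every $k$. Hence $\|v_k\|\le2\sqrt{\mathcal E_n(k)}+\sqrt\Theta$.

Now use the identity $\mathcal E_n(k)=\Phi_n+\|v_k\|^2-2\langle v_k,\eta-g_n\rangle$ and Lemma 2(a). They give
$$|\mathcal E_n(k)-\Phi_n-Q'v_k^2|\le3\|v_k\|\sqrt\Theta+\Theta\le6\sqrt{\mathcal E_n(k)\Theta}+4\Theta.$$
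Comparing $\hat k$ with the oracle yields $\varrho_n^2\le6\varrho_n\sqrt\Theta+8\Theta$, so $\varrho_n^2\le64\Theta$. By (3),
$$\tfrac38\Delta_n\le\Phi_n-\Phi_{n+m}+19s_n,\qquad Es_n\le16\Lambda/m.$$
Summation proves the first bound in (12).

For the second bound, note that $\mathcal E_n(\hat k)\ge\mathcal E_n^*+\varrho_n^2$ and $\mathcal E_n^*+\Theta\ge\Phi_n$. Therefore
$$\frac{\varrho_n^2}{\mathcal E_n(\hat k)+\zeta}\le\frac{64\Theta}{\mathcal E_n^*+64\Theta+\zeta}\le\frac{64\Delta_n}{\Phi_n+\zeta}+\frac{64s_n'}\zeta.$$
From (3) and $\log x\le x-1$,
$$\frac38\,\frac{\Delta_n}{\Phi_n+\zeta}\le\log\frac{\Phi_n+\zeta}{\Phi_{n+m}+\zeta}+\frac{19s_n}\zeta.$$
The logarithms telescope, which proves the second bound.

For (13), take $n_0=N$, $J=\lceil\sqrt{Nr/\Lambda}\rceil$ and $m=\lceil N/J\rceil$, so that $N\le Jm\le2N$. Choose $f_0$ by a single split of the first $N$ observations, with $\lceil N/2\rceil$ used for training. As in (11), $E\Phi(f_0)\le cr$. Thus $\operatorname{ave}E\varrho_n^2\le c\sqrt{r\Lambda/N}$. The result follows from $PL_n=2\varrho_n\sqrt{\mathcal E_n^*}+\varrho_n^2$ and the Cauchy–Schwarz inequality. □

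**Corollary 3.** *Fix $P$ with $|Y|\le1$. On each block $2^i\le n<2^{i+1}$, use fixed candidates, $n_0=2^i$, $f_0=0$, a power of two $J\le2^i$, and $m=2^i/J$. If $J/\log n\to\infty$ and $J\Lambda/(n\mathcal E_n^*)\to0$ in probability, then $\hat k$ is asymptotically optimal along a deterministic set of sample sizes of density one.*

**Proof.** Choose $\zeta=\omega_i\Lambda/m$, where $\omega_i\to\infty$ so slowly that $Pr(\mathcal E_n^*\le\zeta)\to0$. By (12), the block averages of
$$E\big\{1-\sqrt{\mathcal E_n^*/\mathcal E_n(\hat k)}\big\}^2$$
tend to zero. A bounded nonnegative sequence whose Cesàro means vanish tends to zero along a set of density one. □

## 4 Lower bounds

In Theorems 3 and 4, the covariates are independent fair signs, $Y\in\{-1,1\}$, and $|\eta|\le1/2$. The selector may know $\mu$, the candidates, and the finite family from which $P$ is taken. It may also be randomized.

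### 4.1 The threshold at a given sample size

**Theorem 3.** *For $n\ge1$, $K\ge2$ and $0<r\le1$, there are $K$ candidates and a family of distributions with the following properties. All excess risks lie in $[r/16,r]$ at every sample size. For every selector, some member of the family has*
$$E\,PL_n\ge c\,r\min\{1,\Lambda/\sqrt{nr}\}.$$

Condition (A) holds in these problems, and the ratio of excess risks is bounded by $16$. Hence (B) cannot be replaced by any weaker requirement on the order of $\mathcal E_n^*$. The proof uses the fluctuation of the information density, as in finite blocklength coding (Polyanskiy et al., 2010).

**Proof.** First let $K\ge4021^2$, and put
$$\alpha=\min\{\sqrt r/4,\ \log K/(20\sqrt n)\}.$$
Let $x=(x_0,\dots,x_M)$ and $\eta(x)=\alpha x_U$, with $U$ uniform on $\{1,\dots,M\}$. Every candidate will have the form $\sqrt r\,x_i/2$. Its excess risk is $r/4+\alpha^2-\alpha\sqrt r\,1\{i=U\}$, which lies in $[r/16,r]$.

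Put $\iota_i=\sum_{l\le n}\log(1+\alpha Y_lX_{l,i})$ and $Z=\sum_{i=1}^Me^{\iota_i}$. The posterior probability that $U=i$ is $q_i=e^{\iota_i}/Z$. Let $a=E\iota_U$, which is nonnegative and does not depend on $M$. Put $b=5\alpha\sqrt n$ and $M=\lceil200e^{a+b}\rceil$.

Each of the following events fails with probability at most $1/20$:
$$|\iota_U-a|\le b,\qquad\sum_{i\ne U}e^{\iota_i}\le20M,\qquad Z\ge M/20.$$
The first bound follows from Chebyshev's inequality, since $\operatorname{Var}\iota_U\le1.1\,n\alpha^2$. The second follows from Markov's inequality, since $Ee^{\iota_i}=1$ for $i\ne U$. The third holds because $Z/M$ is the likelihood ratio of the data with respect to the uniform distribution.

On the intersection of these events, $U$ belongs to
$$\mathcal L=\{i:\ e^{-2b}/4021\le q_i\le1/10\}.$$
This set has at most $4021e^{2b}\le K$ elements. At sample size $n$, let the candidates use the indices in $\mathcal L$, and give the index $0$ to any that remain. At other sample sizes, let all use the index $0$. The oracle finds $U$ with probability at least $17/20$, and any selector finds it with probability at most $1/10$. The Bayes predictive loss is therefore at least $\frac34\alpha\sqrt r$.

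For $K<4021^2$, take $\eta=\pm\alpha x_1$ with $\alpha=\frac14\min(\sqrt r,n^{-1/2})$, and let the candidates be copies of $\pm\sqrt r\,x_1/2$. By Pinsker's inequality, the two sample distributions are within total variation distance $1/3$. Every selector thus loses $2\alpha\sqrt r$ with average probability at least $1/3$. □

### 4.2 The rate averaged over sample sizes

**Theorem 4.** *Let $K\ge2$ and $\Lambda/N\le r\le1$. There are $K$ candidates and a family of distributions for which all excess risks are at most $r$, with the following property. For every sequence of selectors, some member of the family has*
$$\frac1N\sum_{n=N}^{2N-1}E\,PL_n\ge c\,r^{3/4}(\Lambda/N)^{1/4}.$$

The proof superposes many weak signals and reveals a random amount of information about each. At any given sample size, one of them is then likely to be on the verge of identification. We use random binning (Slepian and Wolf, 1973), the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and the following variant of an inequality of Barron (1985). Entropies are measured in bits.

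**Lemma 3.** *Let $U$ take finitely many values, and let $\pi_t$ be its conditional distribution given the increasing $\sigma$-fields $\mathcal G_t$, $0\le t\le B$. Put $\rho_t=\pi_t(U)/\pi_0(U)$. Then*
$$E\max_t|\log_2\rho_t|\le2E\log_2\rho_B+4.$$

**Proof.** The sequence $1/\rho_t$ is a supermartingale for the filtration $\mathcal G_t\vee\sigma(U)$, and it starts at one. The maximal inequality gives $E\max_t\log_2(1/\rho_t)\le2$.

Let $\mathbb Q$ agree with the true law on $\mathcal G_B$, and give $U$ the conditional distribution $\pi_0$ given $\mathcal G_B$. Under $\mathbb Q$, the sequence $\rho_t$ is a martingale of mean one, and $\rho_B$ is the density of the true law. With $\rho^*=\max_t\rho_t$, the maximal inequality gives $E_{\mathbb Q}\sqrt{\rho^*}\le2$. By Jensen's inequality, $E\log_2(\sqrt{\rho^*}/\rho_B)\le1$. Adding the resulting bound on $E\log_2\rho^*$ to the first bound proves the lemma. □

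**Proof of Theorem 4.** Put
$$\alpha=\frac{\sqrt r}2,\qquad\ell=\max(1,\lfloor\log_2K\rfloor-22),\qquad J=\max\big(200,\lceil\sqrt{200N\alpha^2/\ell}\,\rceil\big),\qquad B=J\ell.$$

*The model.* The covariate has coordinates $x_{j,u}$, for groups $0\le j\le2J$ and indices $1\le u\le2^B$. It has two further coordinates $z_1,z_2$. Let $U_0,\dots,U_{2J}$ be independent uniform indices, and put
$$\eta(x)=\alpha\sin\Big(\epsilon\sum_jx_{j,U_j}\Big),\qquad\epsilon=(2J+1)^{-1/2}.$$
Then $\langle x_{j,u},\eta\rangle=\beta\,1\{u=U_j\}$, where
$$\beta=\alpha\sin\epsilon\,\cos^{2J}\epsilon\ge\frac\alpha{4\sqrt J}.$$
Each candidate will be $\alpha\phi$, with $\phi$ taking values $\pm1$. Its excess risk is $\alpha^2+\|\eta\|^2-2\alpha\langle\phi,\eta\rangle\le r$. Since $J\le c\sqrt{Nr/\Lambda}$, it suffices to obtain a predictive loss of order $\alpha\beta$.

Deleting one term from the sum changes $\eta$ by at most $\alpha\epsilon$. Bounding the Kullback–Leibler divergence by the chi-square divergence shows that, given the other indices, one observation carries at most $\alpha^2/J$ bits about $U_j$. A sample of size $n<2N$ therefore carries at most $B/100$ bits.

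*Side information.* Draw $H$ uniformly from $\{0,\dots,J-1\}$, and reveal $H,U_0,\dots,U_H$. For each $j>J$, draw a uniformly random function $h_j$ from the indices to $\{0,1\}^B$, and draw $\tau_j$ uniformly from $\{1,\dots,B\}$. Reveal $h_j$, $\tau_j$, and the first $\tau_j$ bits of $h_j(U_j)$. All these draws are independent.

Fix $n<2N$. Let $\mathcal I$ consist of the sample and all the side information. Let $\mathcal I_j$ omit the side information of group $j$, and let $\mathcal I_{jj'}$ omit that of both $j$ and $j'$. For $j>J$, let $2^{-a_j}$ be the posterior probability of the true $U_j$ given $\mathcal I_j$. Let $w_j(t)$ be the posterior mass, given $\mathcal I_j$, of the indices whose image under $h_j$ agrees with $h_j(U_j)$ in the first $t$ bits. Define
$$A_j=\{11\le a_j-\tau_j<11+\ell\},\qquad A_j'=A_j\cap\{1/16\le2^{\tau_j}w_j(\tau_j)\le16\}.$$
Given $\mathcal I$, the posterior probability of the true $U_j$ is $2^{-a_j}/w_j(\tau_j)$. On $A_j'$, it lies in $[\kappa,1/128]$, where $\kappa=2^{-15-\ell}$.

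*First moment.* Since $\tau_j$ is independent of $a_j$, we have $Pr(A_j)\le\ell/B=1/J$. The conditional probability equals $1/J$ whenever $B/2\le a_j\le B+11$.

There are $2^B$ indices, so $Pr(a_j>B+x)\le2^{-x}$. Also $Ea_j\ge B-B/100$. Hence $E(B-a_j)_+\le B/100+2$, and $Pr(a_j<B/2)\le1/25$.

The minimal bit strings of posterior mass less than $2^{-t}/16$, where $t$ is the length of the string, form a prefix-free set. By Kraft's inequality, $w_j(t)\ge2^{-t}/16$ for all $t$, except on an event of probability at most $1/16$ that does not involve $\tau_j$.

Finally, given $(\mathcal I_j,U_j,\tau_j)$, the mean of $w_j(\tau_j)-2^{-a_j}$ is at most $2^{-\tau_j}$. On $A_j$, the upper bound in $A_j'$ thus fails with conditional probability at most $1/15$. Altogether,
$$Pr(A_j')\ge\frac1J\Big(1-\frac1{25}-2^{-11}-\frac1{16}-\frac1{15}\Big)\ge\frac3{4J}.\tag{14}$$

*Second moment.* Fix distinct $j,j'>J$. Given $H=h$, neither group $j'$ nor group $h+1$ has side information in $\mathcal I_{jj'}$. The two groups can therefore be interchanged. Let $\mathcal J$ consist of the sample and the side information of the groups above $J$ other than $j,j'$. By the chain rule for mutual information,
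$$\mathrm I(U_j;U_{j'}\mid\mathcal I_{jj'})=\frac1J\sum_{h=0}^{J-1}\mathrm I(U_j;U_{h+1}\mid\mathcal J,U_0,\dots,U_h)\le\frac BJ=\ell.$$

Let $a_j(t)$ be the value of $a_j$ when $t$ bits of $h_{j'}(U_{j'})$ are revealed, and put $F=\max_t|a_j(t)-a_j(0)|$. Lemma 3 gives $EF\le2\ell+4$.

Condition on everything except $(\tau_j,\tau_{j'})$. The event $A_j$ confines $\tau_j$ to at most $\ell+2F+1$ values. For each of these, $A_{j'}$ confines $\tau_{j'}$ to at most $\ell$ values. Hence
$$Pr(A_j\cap A_{j'})\le\ell(5\ell+9)/B^2\le14/J^2.$$
The count $T=\sum_{j>J}1_{A_j'}$ therefore satisfies $3/4\le ET\le1$ and $ET^2\le15$. By the Cauchy–Schwarz inequality, $Pr(T\ge1)\ge1/30$.

*The candidates.* Let $\mathcal L$ be the set of pairs $(j,u)$, $j>J$, such that $u$ agrees with the revealed bits and $A_j'$ would hold if $U_j=u$. This set is determined by $\mathcal I$. Each of its elements is correct with posterior probability in $[\kappa,1/128]$, and $T$ counts the correct ones. In particular, $E|\mathcal L|\le1/\kappa$.

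If $K\ge2^{23}$, then $K\ge128/\kappa$, so $Pr(|\mathcal L|>K)\le1/128$. When $|\mathcal L|\le K$, let the functions $\phi$ be the coordinates in $\mathcal L$, padded with $z_2$. Otherwise let all of them equal $z_2$. The oracle finds a correct coordinate with probability at least $1/30-1/128$, and a selector does so with probability at most $1/128$. The Bayes predictive loss is at least $\alpha\beta/30$.

If $K<2^{23}$, then $\kappa=2^{-16}$. Let $\phi_1$ be the first coordinate in $\mathcal L$, or $z_2$ if $\mathcal L$ is empty. Let every other $\phi$ equal $x_{0,U_0}$ when $z_1=1$ and $z_2$ otherwise, so that its inner product with $\eta$ is $\beta/2$. When $\mathcal L$ is nonempty, every choice has posterior expected loss at least $\alpha\beta\kappa$. This happens with probability at least $1/30$.

These bounds hold for each $n<2N$, and the side information does not depend on $n$. We may therefore fix one value of the side information for which the Bayes predictive loss, averaged over $N\le n<2N$, is at least $c\alpha\beta$. With this value fixed, the candidates are functions of the learning set alone. The worst case over $U$ is at least the Bayes value, which completes the proof. □

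### 4.3 Unlabeled covariates and noise

The unlabeled covariates cannot be omitted, even when $\eta$ is known. The construction is that of Shamir (1979).

**Proposition 2.** *For every $n$ and $0<r\le1$, there are two candidates and a family of distributions with $\eta=0$ and all excess risks in $[r/4,r]$, such that any selector based only on the learning set has $E\,PL_n\ge r/7$ for some member of the family.*

**Proof.** Let $\mathbb F$ be a finite field with at least $4n^2$ elements. Let $q(t)=bt^n+q_0(t)$, where $b$ is uniform on $\{0,1\}$ and $q_0$ is a uniformly random polynomial of degree less than $n$. Take $X=(T,q(T))$ with $T$ uniform on $\mathbb F$, and let $Y$ be an independent fair sign.

With probability at least $7/8$, the sampled values of $T$ are distinct. On this event the sample is independent of $b$. Let $S$ be the graph of the interpolating polynomial of degree less than $n$, and take $S$ empty in all other cases. On the event above, $\mu(S)=1$ if $b=0$, and $\mu(S)\le1/4$ if $b=1$.

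Take the candidates $\sqrt r(1+1_S)/2$ and $\sqrt r(2-1_S)/2$. Their excess risks differ by at least $3r/8$, in an order determined by $b$. Every selector makes the wrong choice with probability at least $7/16$. □

Some noise is also needed for a statement about every sample size. This follows from the parity example considered by Gastpar et al. (2024). Let $X$ and $U$ be uniform on $\mathbb F_2^{n+1}$, and let $Y=(-1)^{\langle U,X\rangle}$. With probability above one half, exactly two parity functions fit the learning set, and they are equally likely. Take these functions, multiplied by $1/2$, as the candidates. Their excess risks are $1/4$ and $5/4$, in an order that no selector can determine.

## 5 Summary and discussion

This article studied selection among arbitrary bounded predictors trained on the entire sample, under squared error loss and with unlabeled covariates. For binary outcomes with probabilities bounded away from zero and one, a single selector is asymptotically optimal along all sample sizes under conditions (A) and (B). The order $\log^2K/n$ in (B) is sharp. For general bounded outcomes, Corollary 3 removes both the noise condition and (A), at the cost of an exceptional set of sample sizes of density zero. Theorems 2 and 4 give the exact order of the predictive loss averaged over sample sizes.

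These results quantify the cost of refitting. For training-set fits with a fixed validation proportion, Theorem 2 of Dudoit and van der Laan (2003) bounds the expected predictive loss by a multiple of $r(\Lambda/(nr))^{1/2}$, when the expected oracle excess risk is at most $r$ and $r\ge\Lambda/n$. For full-sample fits, the exponent $1/2$ becomes $1/4$, even on average over $n$. If optimality is required at each sample size, the threshold moves from $\Lambda/n$ to $\Lambda^2/n$.

Several questions remain open. The exponent $1/12$ in Theorem 1 is not claimed to be optimal, and it does not match the lower bounds. We do not know how far (A) can be weakened, or whether the rate condition of Corollary 2 is necessary when the conditional distribution of a continuous outcome is unknown. Loss functions other than squared error were not treated. The constants in Section 2.4 were chosen to simplify the proof, and the practical performance of the selector has not been examined.
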